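# A Short Proof of the Bias-Variance Bound for GCN Convolutions in Regression Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph Convolutional Networks (GCNs) denoise a signal by repeatedly averaging it over neighboring nodes. Chen, Schmidt-Hieber, Donnat and Klopp (2025) bounded the resulting mean squared error in terms of the depth. They treat the GraphSAGE convolution by induction over the layers and reduce the original GCN convolution to that case. We obtain both bounds, with the same constants, from a single one-line estimate of the bias. One correction to the statement is necessary: the printed smoothness condition for the GCN convolution multiplies by the square roots of the augmented degrees, whereas the published proof needs division. We show that the printed version holds on a graph exactly when each connected component is regular. For all other graphs, the same estimate supplies the missing term.

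## 1 INTRODUCTION

Graph Convolutional Networks (GCNs) are a standard way to learn from data attached to the nodes of a graph (Kipf and Welling, 2017; Hamilton et al., 2017). Their depth acts like a bandwidth: additional layers average out more noise, but they also mix signals from more distant nodes. Theorem 1 of Chen et al. (2025) quantifies this trade-off for linear GCNs on an arbitrary fixed graph. The purpose of this paper is to give a simpler proof of that theorem.

**Statistical Setting.** Let $\mathcal G=(\mathcal V,\mathcal E)$ be a simple undirected graph with $\mathcal V=\{1,\dots,n\}$. We observe

$$\mathbf Y=\mathbf f^*+\boldsymbol\varepsilon,\qquad \mathbb E[\boldsymbol\varepsilon]=\mathbf 0,\qquad \mathbb E[\boldsymbol\varepsilon\boldsymbol\varepsilon^\top]=I_n, \tag{1}$$

and wish to estimate the deterministic signal $\mathbf f^*\in\mathbb R^n$. Nothing else is assumed about the noise, and the graph need not be connected.

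**Contributions.**

- We prove the bounds for both convolutions at once. The complete proof, in Appendix A, has two displayed formulas and invokes no lemma or outside result.
- We show that the GCN half of the theorem is false as printed, already on a path with three nodes. Theorem 1 below states the GraphSAGE half unchanged, and the GCN half under the condition that the published proof actually uses.
- We also settle what follows from the printed condition. We prove the printed statement on every graph on which it is true, and a bound with one explicit additional term on all graphs.

## 2 RELATED WORK

The closest work is Chen et al. (2025). We know of no other proof of their theorem and of no published correction. Three further lines of work are relevant: (a) local averaging, (b) over-smoothing, and (c) risk bounds for graph convolutions.

*Local averaging* estimators have a classical bias bound: an average of values that are all close to the target is itself close to the target (Györfi et al., 2002; Tsybakov, 2009). This is the idea that we use. Chen et al. (2025) apply it to the uniform neighborhood average in their Theorem 2. In their analysis of the variance, they also note that each row of the $L$-fold GraphSAGE convolution is a probability vector on an $L$-hop neighborhood. Our observation is that the classical argument, with suitable weights, proves their main theorem directly for both convolutions.

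*Over-smoothing* theory identifies these weights. The GCN convolution fixes the vector of square roots of the augmented degrees, a fact central to Oono and Suzuki (2020). Accordingly, the Dirichlet energy in Cai and Wang (2020) divides the signal by this vector before taking differences, as does condition (3) below. Using a positive fixed vector to turn a nonnegative matrix into averaging weights is the idea behind Doob's $h$-transform (see Levin and Peres, 2017).

Finally, *risk bounds for graph convolutions* are available in other models. NT and Maehara (2019) derive a bias-variance bound for band-limited signals in a degree-weighted norm. Keriven (2022) studies the benefit of finite smoothing on random graphs, and Chen et al. (2026) analyze semi-supervised regression with random node features. None of these results is needed here.

**Notation.** We write $A$ for the adjacency matrix, $d_i$ for the degree of node $i$, and $\mathcal N^L(i)$ for the set of nodes at distance at most $L$ from $i$. Edges are unordered, so $\sum_i d_i=2|\mathcal E|$. The Euclidean and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$.

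## 3 GRAPH CONVOLUTIONAL NETWORKS

Adding a self-loop at each node gives the matrices $\tilde A=A+I_n$ and $\tilde D=\operatorname{diag}(d_1+1,\dots,d_n+1)$. The GraphSAGE and GCN convolutions are, respectively,

$$S=\tilde D^{-1}\tilde A,\qquad T=\tilde D^{-1/2}\tilde A\tilde D^{-1/2}.$$

A linear network with convolution $P\in\{S,T\}$ and depth $L\ge1$ returns $WP^L\mathbf Y$, where $W\in\mathbb R$ is the product of the scalar layer weights. As in the theorem of Chen et al. (2025), $W$ is deterministic.

## 4 THEORETICAL RESULTS FOR DEEP LINEAR GCNS

Each convolution comes with its own notion of smoothness.

**Assumption 1.** For some $\Delta>0$, every edge $\{i,j\}$ satisfies

$$|f_i^*-f_j^*|\le\Delta\qquad\text{if }P=S, \tag{2}$$

$$\left|\frac{f_i^*}{\sqrt{d_i+1}}-\frac{f_j^*}{\sqrt{d_j+1}}\right|\le\Delta\qquad\text{if }P=T. \tag{3}$$

Condition (2) is that of Chen et al. (2025). Condition (3) is the corrected form of their second condition, which we discuss in Section 4.1.

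**Theorem 1.** *Let $L\ge1$ and $W\in\mathbb R$. Under (2),*

$$\frac1n\mathbb E\|WS^L\mathbf Y-\mathbf f^*\|_2^2\le \operatorname{Bias}_S^2(L,W)+W^2\frac{\|S^L\|_F^2}{n}, \tag{4}$$

*and under (3),*

$$\frac1n\mathbb E\|WT^L\mathbf Y-\mathbf f^*\|_2^2\le \operatorname{Bias}_T^2(L,W)+W^2\frac{\|T^L\|_F^2}{n}, \tag{5}$$

*with*

$$\operatorname{Bias}_S(L,W)=|W|L\Delta+\frac{|1-W|}{\sqrt n}\|\mathbf f^*\|_2,$$

$$\operatorname{Bias}_T(L,W)=|W|L\Delta\sqrt{\frac{2|\mathcal E|}{n}+1}+\frac{|1-W|}{\sqrt n}\|\mathbf f^*\|_2.$$

The two halves are instances of one statement. Each convolution fixes a positive vector $\mathbf h$, and Assumption 1 says that $f_i^*/h_i$ changes by at most $\Delta$ along an edge. Measured relative to $\mathbf h$, the matrix $P^L$ takes a weighted average over $\mathcal N^L(i)$, so it moves $f_i^*$ by at most $L\Delta h_i$. The two bias terms differ only through the value of $\|\mathbf h\|_2$.

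The table compares this argument with the published one. Both use the standard bias-variance decomposition, followed by the triangle inequality to handle $W$.

| Step | Chen et al. (2025) | Appendix A |
|---|---|---|
| Bias of $S^L$ | A one-layer estimate, a sup-norm contraction estimate, and induction on $L$ | Formula (A.1) |
| Bias of $T^L$ | Similarity to $S^L$, the first case applied to a transformed signal, and a weighted norm comparison | The same formula |
| Risk bound | Assembled separately for each convolution | Assembled once, in (A.2) |

The shorter proof also gives more, because it never examines the intermediate layers. It applies verbatim to any nonnegative matrix $M$ that fixes $\mathbf h$ and has $M_{ij}=0$ for $j\notin\mathcal N^L(i)$. This includes convex combinations of $I_n,P,\dots,P^L$, which arise from skip connections. With $h_i=1$ and $W=1$, it also includes the uniform average over $\mathcal N^L(i)$, for which $\|M\|_F^2=\sum_i|\mathcal N^L(i)|^{-1}$. The risk bound in Theorem 2 of Chen et al. (2025) therefore needs no separate proof.

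### 4.1 Bounds under the Printed Smoothness Condition

In place of (3), Assumption 1 of Chen et al. (2025) requires

$$\left|\sqrt{d_i+1}\,f_i^*-\sqrt{d_j+1}\,f_j^*\right|\le\Delta\qquad\text{for all }\{i,j\}\in\mathcal E. \tag{6}$$

Their proof uses this condition only to assert that $\tilde D^{-1/2}\mathbf f^*$ satisfies (2). That assertion is exactly (3), whereas (6) concerns $\tilde D^{1/2}\mathbf f^*$.

No proof can derive (5) from (6) in general. On the path with edges $\{1,2\}$ and $\{2,3\}$, take $L=W=\Delta=1$ and

$$\mathbf f^*=\begin{pmatrix}9\sqrt2\\6\sqrt3\\9\sqrt2\end{pmatrix},\qquad\text{with}\qquad T=\begin{pmatrix}1/2&1/\sqrt6&0\\1/\sqrt6&1/3&1/\sqrt6\\0&1/\sqrt6&1/2\end{pmatrix}.$$

Condition (6) holds because $\sqrt{d_i+1}\,f_i^*=18$ at every node. However,

$$T\mathbf f^*-\mathbf f^*=\big(-3/\sqrt2,\ 2\sqrt3,\ -3/\sqrt2\big)^\top,\qquad \|T\|_F^2=23/18.$$

The left side of (5) is thus $7+23/54$, while the right side is $7/3+23/54$.

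The next result shows what (6) does imply. Define $\mathbf g,\mathbf r\in\mathbb R^n$ by

$$g_i=\frac1{\sqrt{d_i+1}},\qquad r_i=f_i^*\left(\frac{(T^L\mathbf g)_i}{g_i}-1\right).$$

**Proposition 1.** *Let $L\ge1$ and $W\in\mathbb R$. Under (6),*

$$\|T^L\mathbf f^*-\mathbf f^*-\mathbf r\|_2\le L\Delta\sqrt{2|\mathcal E|+n}, \tag{7}$$

*and*

$$\frac1n\mathbb E\|WT^L\mathbf Y-\mathbf f^*\|_2^2\le\left(\operatorname{Bias}_T(L,W)+\frac{|W|}{\sqrt n}\|\mathbf r\|_2\right)^2+W^2\frac{\|T^L\|_F^2}{n}. \tag{8}$$

*If every connected component of $\mathcal G$ is regular, then $\mathbf r=\mathbf 0$, and so (6) implies (5).*

By (7), the vector $\mathbf r$ is the true bias of $T^L\mathbf Y$, up to an error of the size allowed in Theorem 1. On each of the remaining graphs, it cannot be dropped from (8).

**Proposition 2.** *Suppose that some connected component of $\mathcal G$ is not regular. For every $L\ge1$ and $\Delta>0$, the risk $\mathbb E\|T^L\mathbf Y-\mathbf f^*\|_2^2$ is unbounded over the signals satisfying (6).*

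For $W=1$, the right side of (5) does not depend on the signal. On these graphs the printed statement therefore fails at every depth, even if the bound is multiplied by a constant.

## 5 CONCLUSION

The risk bounds for both convolutions follow from the classical bias estimate for a local average, once the signal is measured relative to a positive vector fixed by the convolution. This removes the induction and the separate treatment of the GCN convolution, at no cost in the constants. It also explains why the smoothness condition must divide by $\sqrt{d_i+1}$.

## A PROOF OF THE MAIN THEOREM

Put $M=P^L$. Let $h_i=1$ if $P=S$, and $h_i=\sqrt{d_i+1}$ if $P=T$. Since row $i$ of $\tilde A$ sums to $d_i+1$, we have $P\mathbf h=\mathbf h$, and hence $M\mathbf h=\mathbf h$.

By Assumption 1, $u_i=f_i^*/h_i$ changes by at most $\Delta$ along an edge. The entry $M_{ij}$ is nonnegative, and it vanishes unless a walk of at most $L$ edges joins $i$ to $j$, in which case $|u_j-u_i|\le L\Delta$. Therefore

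$$\big|(M\mathbf f^*-\mathbf f^*)_i\big|=\Big|\sum_jM_{ij}h_j(u_j-u_i)\Big|\le L\Delta\sum_jM_{ij}h_j=L\Delta\,h_i. \tag{A.1}$$

By (1), the triangle inequality and (A.1),

$$\begin{aligned}\mathbb E\|WM\mathbf Y-\mathbf f^*\|_2^2&=\|W(M\mathbf f^*-\mathbf f^*)+(W-1)\mathbf f^*\|_2^2+W^2\|M\|_F^2\\&\le\big(|W|L\Delta\|\mathbf h\|_2+|1-W|\,\|\mathbf f^*\|_2\big)^2+W^2\|M\|_F^2.\end{aligned} \tag{A.2}$$

Here $\|\mathbf h\|_2^2=n$ for $P=S$, and $\|\mathbf h\|_2^2=2|\mathcal E|+n$ for $P=T$. Dividing by $n$ gives (4) and (5). ∎

## B PROOFS OF PROPOSITIONS

Throughout this section, $M=T^L$ and $h_i=\sqrt{d_i+1}$, so that $M\mathbf h=\mathbf h$.

### B.1 Proof of Proposition 1

Condition (6) says that $u_i=f_i^*/g_i$ changes by at most $\Delta$ along an edge. By definition, $f_i^*+r_i=u_i(M\mathbf g)_i$. Arguing as in (A.1) and using $0<g_j\le h_j$, we get

$$\big|(M\mathbf f^*-\mathbf f^*-\mathbf r)_i\big|=\Big|\sum_jM_{ij}g_j(u_j-u_i)\Big|\le L\Delta\sum_jM_{ij}h_j=L\Delta\,h_i.$$

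Squaring and summing over $i$ proves (7). In particular, $\|M\mathbf f^*-\mathbf f^*\|_2\le L\Delta\|\mathbf h\|_2+\|\mathbf r\|_2$. Together with the first line of (A.2) and the triangle inequality, this gives (8).

If every component is regular, then $\mathbf g$ is constant on each component, and row $i$ of $T$ has $d_i+1$ nonzero entries, all equal to $1/(d_i+1)$. Hence $T\mathbf g=\mathbf g$ and $\mathbf r=\mathbf 0$. ∎

### B.2 Proof of Proposition 2

In a component that is not regular, the nodes of maximal degree form a nonempty proper subset. By connectedness, one of them, say $i$, has a neighbor $k$ with $d_k<d_i$. Since $M\mathbf h=\mathbf h$ and $g_j=h_j/(d_j+1)$,

$$(M\mathbf g-\mathbf g)_i=\sum_jM_{ij}h_j\left(\frac1{d_j+1}-\frac1{d_i+1}\right).$$

Only nodes in the component of $i$ contribute, so every term is nonnegative. The term $j=k$ is positive because $M_{ik}\ge (T_{ii})^{L-1}T_{ik}>0$. Thus $M\mathbf g\ne\mathbf g$.

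For every $c\in\mathbb R$, the signal $\mathbf f^*=c\,\mathbf g$ satisfies (6), with left side zero. Its risk is

$$\mathbb E\|M\mathbf Y-\mathbf f^*\|_2^2=c^2\|M\mathbf g-\mathbf g\|_2^2+\|M\|_F^2,$$

which tends to infinity as $c\to\infty$. ∎
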